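\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,hmargin=1in,vmargin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\eqdf}{\triangleq}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\pool}{\textsc{Pool}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\paths}{\mathit{paths}}
\newcommand{\stage}{\mathit{stage}}
\newcommand{\rhol}{\rho_{\mathrm{list}}}

\begin{document}

\title{Rerouting versus Concurrency: lower and upper bounds for virtual circuits with unknown durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often a virtual circuit of unknown duration must be rerouted when at most $k$ circuits are alive at a time. Demands are unit, each circuit may be rerouted $r$ times, and an optimum that reroutes freely has load at most $1$. For directed networks with $n$ vertices and $\log n\le k\le n^{1/6}$, we prove that the best load an online algorithm can guarantee is $k^{1/(r+2)}$, up to a factor of $O(\log n)$. In the same range, load $O(\log n)$ is attainable if and only if $r+2=\Omega(\log(k/\log n))$. Thus both logarithms in the theorem of Awerbuch et al.~\cite{AAPW} are necessary, whereas the linear dependence on $k$ noted by Even and Medina~\cite{EM} can be made logarithmic.
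\end{abstract}

\section{Introduction}
Permanent virtual circuits can be routed online with competitive ratio $O(\log n)$, and in directed networks this is optimal~\cite{AAFPW}. The problem becomes much harder when circuits leave at unknown times. Azar, Broder and Karlin~\cite{ABK} proved a lower bound of $\Omega(\sqrt N)$ for assigning temporary jobs to $N$ machines (see also~\cite{MP}), which gives $\Omega(n^{1/4})$ for routing. The bound for machines is matched by the Robin Hood algorithm of Azar et al.~\cite{AKPPW}. Awerbuch et al.~\cite{AAPW} recovered the ratio $O(\log n)$ for routing by rerouting each circuit $O(\log n)$ times.

Even and Medina~\cite{EM} analyzed this last algorithm by the primal-dual method~\cite{BN}, against an optimum that splits and reroutes freely. They also remarked that the number of reroutings of a request is at most the number of requests alive when it arrives. So if at most $k$ requests are alive at a time, then $\min\{k,O(\log n)\}$ reroutings suffice. We ask what the correct dependence on $k$ is, and how much load each rerouting saves.

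Most other work on reassignment bounds the \emph{average} number of moves per job~\cite{PW,W,GKS,KLS}. In that setting, Krishnaswamy et al.~\cite{KLS} showed that, with departures, ratio $\alpha$ requires $n^{\Omega(1/\alpha)}$ moves per event. This bound is informative only for sublogarithmic ratios. We know of no published superlogarithmic lower bound on the ratio for algorithms that may reroute every request even once.

Our results concern unit demands and inputs in which the alive requests can always be routed with load $1$. Let $L=\log n$, assume that $L\le k\le n^{1/6}$, and let $\kappa=(k/L)^{1/(r+2)}$. We prove that the optimal load in directed networks, with $r$ reroutings per request, lies between
\[
\Omega\Big(\max\Big\{k^{\frac1{r+2}},\ \frac{L\,\kappa}{\log^2(2\kappa)}\Big\}\Big)
\qquad\text{and}\qquad
O\Big(L\cdot\min\Big\{k^{\frac1{r+2}},\ (k/L)^{\frac1{r+1}}\Big\}\Big)
\]
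(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The exponent of $k$ is therefore $1/3$ with one rerouting, $1/4$ with two, and so on. The number of reroutings needed for load $O(\log n)$ is $\Theta(\log(k/\log n))$, up to an additive constant. This is $\Theta(\log\log n)$ for $k=\log^2n$, and $\Theta(\log n)$ for $k=n^{1/6}$.

The upper bound also holds if each request brings its own list of allowed paths. In that model we show that the whole expression, including both terms of the minimum, is tight up to a factor of $O((\log k)^{1/(r+2)})$ (Theorem~\ref{thm:list}).

\section{Problem Definition}
\subsection{Requests, Load, and Width}
A \emph{network} is a simple directed graph $G=(V,E)$ with at most $n$ vertices, $m$ edges, and capacities $c_e\ge1$. Logarithms are to base $2$, and $L\eqdf\log n$. We assume that $n$ exceeds a suitable absolute constant. All hidden constants are absolute unless stated otherwise.

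The input is a finite sequence of \emph{events}, each the arrival or the departure of one request. A request is \emph{alive} between these two events. Request $j$ specifies a source and a destination, and $\Gamma_j$ is the set of paths from one to the other. Each alive request must be routed on one path of $\Gamma_j$. The \emph{load} of an edge $e$ is the number of requests routed through it, divided by $c_e$.

A set of requests is \emph{feasible} if it can be routed fractionally with load at most $1$ on every edge. As in~\cite{EM}, an input is feasible if the set of alive requests is always feasible. The \emph{width} of an input is the largest number of requests that are alive together.

\subsection{Rerouting}
An \emph{$r$-algorithm} is a deterministic online algorithm that routes each request on arrival, may change paths after any event, and changes the path of each request at most $r$ times. Its load on an input is the largest edge load seen after it finishes processing an event.

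Let $\rho(n,k,r)$ be the infimum of the values $C$ such that every network has an $r$-algorithm with load at most $C$ on all feasible inputs of width at most $k$. The algorithm may depend on the network and on $k$. A lower bound on $\rho$ is also a lower bound on the competitive ratio against an optimum that reroutes freely.

In the \emph{list model}, $\Gamma_j$ is an arbitrary nonempty set of paths from the source to the destination. It is announced on arrival, and feasibility is defined with respect to it. Let $\rhol(n,k,r)$ be the corresponding quantity. Clearly $\rho\le\rhol$.

\section{The Online Algorithm \alg}\label{sec:alg}
For a vector $x\ge0$ indexed by the edges, the \emph{weight} of a path $p$ is $\sum_{e\in p}x_e/c_e$. Let $\dist_x(j)$ be the smallest weight of a path in $\Gamma_j$.

The algorithm \alg\ uses exponential edge variables and reroutes when a much lighter path appears, as in~\cite{AAPW,EM}. There are two changes. A request whose path is light enough is never moved again. A request that has no light path waits in a \emph{pool}, which is routed by a separate procedure.

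\paragraph{The main procedure.}
The parameters are $K\ge1$, $\tau\in(0,1]$, and an integer budget $r_j\ge1$ for each request $j$. Let $\tau_i\eqdf\tau/K^{i-1}$. Each alive request has a stage, $\stage(j)\in\{0,\dots,r_j\}$, and the pool is the set of requests of stage $0$. Let $\paths(e)$ count the requests of positive stage that are routed through $e$. The algorithm maintains
\[
x_e\eqdf\frac1m\Big(1+\frac1{2Kc_e}\Big)^{\paths(e)} .
\]
\begin{enumerate}
\item When $j$ arrives, if $\dist_x(j)\le\tau_1$, then route it on a lightest path and give it stage $1$. Otherwise give it stage $0$ and let \pool\ choose its path.
\item When $j$ departs, remove its path.
\item After every event, while some alive $j$ has stage $i<r_j$ and $\dist_x(j)\le\tau_{i+1}$, move $j$ to a path that attains $\dist_x(j)$ and give it stage $i+1$. If $i=0$, then \pool\ sees this as a departure.
\end{enumerate}
Stages only increase. Hence the loop ends, and $j$ is rerouted at most $r_j$ times.

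\paragraph{The procedure \pool.}
This procedure never reroutes. It has a parameter $w\ge1$, which \alg\ sets to $3/\tau$. Let $B\eqdf\sqrt w$. The idea is to disregard the most recent requests until a light path appears. It is modeled on the Robin Hood rule~\cite{AKPPW}, which, when all eligible machines are heavily loaded, chooses the one that became so most recently.

Number the requests given to \pool\ by $1,2,\dots$ in order of arrival. Each is declared \emph{regular} or \emph{exceptional}. A regular request $j$ receives a path $p_j$ and an interval of integers $[h_j,j]$. A \emph{chain on $e$} is a set of regular requests, possibly empty, whose paths contain $e$ and whose intervals are pairwise disjoint. For a set $S$ of regular requests, define
\[
y_e(S)\eqdf\frac1m\sum_{\substack{T\subseteq S\\ T\text{ a chain on }e}}\Big(\frac1{Bc_e}\Big)^{|T|} .
\]
Note that $y_e(S)$ is monotone in $S$.

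Let $A_j$ be the set of regular requests in the pool just before $j$ arrives. If $\dist_{y(\emptyset)}(j)>1/B$, then $j$ is exceptional and receives any path. Otherwise $j$ is regular, and $h_j$ is the largest $h\in\{1,\dots,j\}$ such that
\[
\dist_{y(A_j\cap[1,h))}(j)\le 1/B .
\]
The path $p_j$ is a lightest path under $y(A_j\cap[1,h_j))$.

\section{Primal-Dual Analysis of \alg}
\begin{theorem}\label{thm:upper}
The following hold for feasible inputs, even in the list model.
\begin{enumerate}
\item For all integers $r\ge0$ and $k\ge L$,
\[
\rhol(n,k,r)=O\Big(L\cdot\min\big\{k^{1/(r+2)},\ (k/L)^{1/(r+1)}\big\}\Big).
\]
\item Let $k_j$ be the number of alive requests just after $j$ arrives. There is an algorithm with load $O(L)$ that never reroutes $j$ if $k_j\le L$, and otherwise reroutes it at most $2+2\log(k_j/L)$ times. It needs no bound on the width.
\end{enumerate}
\end{theorem}

Section~\ref{sec:dual} records the form of weak duality that we use. Sections~\ref{sec:primal} and~\ref{sec:pool} bound the load outside and inside the pool, and Section~\ref{sec:upper} chooses the parameters.

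\subsection{Weak Duality}\label{sec:dual}
\begin{lemma}\label{lem:dual}
If $S$ is a feasible set of requests and $x\ge0$, then $\sum_{j\in S}\dist_x(j)\le\sum_e x_e$.
\end{lemma}
\begin{proof}
Let $f_j(p)$ be a fractional routing of $S$ with load at most $1$. Then
\[
\sum_{j\in S}\dist_x(j)\le\sum_{j\in S}\sum_{p\in\Gamma_j}f_j(p)\sum_{e\in p}\frac{x_e}{c_e}\le\sum_e x_e .\qedhere
\]
\end{proof}

\subsection{Bounding the Edge Variables}\label{sec:primal}
\begin{lemma}\label{lem:primal}
Assume that the input is feasible and that $\sum_{j\text{ alive}}\tau_{r_j}\le K$ at all times. Then the requests of positive stage create load at most $2K\log(3m)$, and the input of \pool\ is feasible and has width at most $3/\tau$.
\end{lemma}
\begin{proof}
Consider the state after an event has been processed, and let $X=\sum_e x_e$. Insert the paths of the requests of positive stage into an empty network, in the order in which these paths were chosen. The sum of the edge variables starts at $1$ and ends at $X$. Inserting the path of $j$ raises the sum by $1/(2K)$ times the weight of this path just before the insertion. All previously inserted paths were in the network when \alg\ chose the path of $j$, so this weight is at most $\tau_{\stage(j)}$. Hence
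\[
X\le1+\frac1{2K}\sum_{j:\ \stage(j)\ge1}\tau_{\stage(j)} .
\]
Requests with $\stage(j)=r_j$ contribute at most $K$ to the sum. For every other request, the loop has ended, so $\tau_{\stage(j)}=K\tau_{\stage(j)+1}<K\cdot\dist_x(j)$. By Lemma~\ref{lem:dual}, these requests contribute at most $KX$. Therefore $X\le\frac32+\frac X2$, that is, $X\le3$. Since $1+z\ge2^z$ for $z\in[0,1]$, the bound $x_e\le3$ gives $\paths(e)/c_e\le2K\log(3m)$.

Every request in the pool has $\dist_x(j)>\tau$. By Lemma~\ref{lem:dual}, the pool has at most $3/\tau$ requests after each event. The pool grows only when an arriving request enters it. Such an event leaves $x$ unchanged and causes no rerouting, so the bound holds at all times. Finally, the pool is a subset of the alive requests and is therefore feasible.
\end{proof}

\subsection{Bounding the Load of the Pool}\label{sec:pool}
\begin{lemma}\label{lem:pool}
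On a feasible input of width at most $w$, the load of \pool\ is at most $\min\{w,\,4\sqrt w\log(2m)\}$.
\end{lemma}
\begin{proof}
The bound $w$ holds because $c_e\ge1$. By Lemma~\ref{lem:dual} applied to $y(\emptyset)$, at most $B$ exceptional requests are present together. It remains to bound the load of the regular requests by $3B\log(2m)$. Below, $S$ is any set of regular requests that are present together, and $Y(S)\eqdf\sum_e y_e(S)$.

We first show that $Y(S)\le2$. Let $j=\max S$. For $e\in p_j$, the chains on $e$ that contain $j$ are obtained by adding $j$ to the chains on $e$ in $S\cap[1,h_j)$. Since $S\setminus\{j\}\subseteq A_j$, the choice of $p_j$ gives
\[
Y(S)-Y(S\setminus\{j\})=\frac1B\sum_{e\in p_j}\frac{y_e(S\cap[1,h_j))}{c_e}\le\frac1{B^2}.
\]
As $Y(\emptyset)=1$ and $|S|\le B^2$, the claim follows by induction.

Next, for $i\in S$, let $U_i\eqdf\{j\in S\mid h_j\le i<j\}$. We show that $|U_i|\le2B$. If $j\in U_i$, then $\dist_{y(A_j\cap[1,i])}(j)>1/B$ by the maximality of $h_j$. Moreover, $A_j\cap[1,i]\subseteq A_i\cup\{i\}$. So every $j\in U_i$ has $\dist_y(j)>1/B$ for the same vector $y=y(A_i\cup\{i\})$. The entries of this vector sum to at most $2$, and Lemma~\ref{lem:dual} gives $|U_i|\le2B$.

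Now suppose that all requests of $S$ are routed through $e$. Let $\alpha=1/(Bc_e)$, $i=\min S$, $S'=S\setminus\{i\}$, and $S''=S'\setminus U_i$. The requests of $S'$ whose intervals meet that of $i$ are exactly those of $U_i$. Their intervals all contain $i$, so a chain includes at most one of them. Therefore
\[
y_e(S)=y_e(S')+\alpha\,y_e(S''),\qquad
y_e(S')\le(1+\alpha|U_i|)\,y_e(S'')\le3\,y_e(S'').
\]
It follows that $y_e(S)\ge(1+\alpha/3)\,y_e(S')$. By induction, $\frac1m(1+\alpha/3)^{|S|}\le y_e(S)\le2$, and hence $|S|/c_e\le3B\log(2m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell=\lceil\log(3n^2)\rceil$. Then $\ell\ge\log(3m)$ and $L\le\ell=O(L)$.

For the first part we may assume that $k\ge\ell$, since the load never exceeds $k$. If $r=0$, use \pool\ alone with $w=k$. If $r\ge1$, run \alg\ with $r_j=r$ and $\tau=K^r/k$. Then $\tau_r=K/k$, so Lemma~\ref{lem:primal} applies, and $w=3k/K^r$. There are two choices of $K$.
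\begin{itemize}
\item For $K=k^{1/(r+2)}$ we have $w=3K^2$, and the load is at most $2K\ell+4\sqrt w\,\ell\le9K\ell$.
\item For $K=(k/\ell)^{1/(r+1)}$ we have $w=3K\ell$, and the load is at most $2K\ell+w=5K\ell$.
\end{itemize}
The better choice gives the first part.

For the second part, note that the $i$th oldest alive request has $k_j\ge i$. Route every request with $k_j\le\ell$ on an arbitrary fixed path. At most $\ell$ such requests are alive together. Give the other requests to \alg, with
\[
K=2,\qquad\tau=1/\ell,\qquad r_j=1+\lceil2\log(k_j/\ell)\rceil .
\]
Then $\tau_{r_j}\le\ell/k_j^2$, and the sum of these values over the alive requests of \alg\ is at most $\sum_{i\ge1}\ell/\max\{i,\ell\}^2\le2$. By Lemmas~\ref{lem:primal} and~\ref{lem:pool}, the total load is at most $\ell+4\ell+3\ell$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $r\ge0$ and $L\le k\le n^{1/6}$, and let $\kappa\eqdf(k/L)^{1/(r+2)}$. Then
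\[
\rho(n,k,r)=\Omega\Big(\max\Big\{k^{1/(r+2)},\ \frac{L\,\kappa}{\log^2(2\kappa)}\Big\}\Big).
\]
This holds for directed acyclic networks with unit capacities, on inputs in which the alive requests can always be routed on edge-disjoint paths.
\end{theorem}

In Section~\ref{sec:forest} we prove a lower bound for a game on forests. In Section~\ref{sec:nest} we nest copies of this game in one network so that their loads add up. The parameters are chosen in Section~\ref{sec:lowerproof}.

\subsection{Formulation as a Game on Forests}\label{sec:forest}
The game is played on a set of \emph{machines}, and a \emph{job} is a pair of machines. In each move the adversary inserts or deletes one job. The alive jobs, viewed as edges, must form a forest. After each move the algorithm decides which of its two machines \emph{holds} each alive job. A change of holder is a \emph{flip}.

Call $(N,Q)$ \emph{$r$-forcing} if, on $N$ machines, the adversary can make some machine hold $Q$ jobs within finitely many moves, against every algorithm that flips each job at most $r$ times. For example, $(2,1)$ is $r$-forcing for every $r$.

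\begin{lemma}\label{lem:forcing}
For all integers $K,q\ge1$ and $r\ge0$, the pair $\big((3K+2)^{r+2q},\,qK\big)$ is $r$-forcing.
\end{lemma}

For $r=0$ and $q=1$ this is the square-root bound of~\cite{ABK,MP}. From that setting we borrow the following dilemma: the algorithm must either keep loading a fresh machine, or leave a job on one of a few long-lived machines. Here the dilemma is applied recursively, and the two sides exchange roles at each level. Lemma~\ref{lem:forcing} is the case $t=r+1$, $u=v=q$ of the next lemma.

\begin{lemma}\label{lem:forest}
Let $K,u,v\ge1$ and $t\ge0$ be integers, and let $s=(3K+2)^{t+u+v-2}$. Let $X$ and $Y$ be disjoint sets of machines, one of size $s$ and the other of size $(K+1)s$. There is a strategy that inserts only jobs between $X$ and $Y$, deletes only its own jobs, and keeps its own jobs a forest. Against any algorithm, it reaches one of the following within finitely many moves.
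\begin{enumerate}
\item[(A)] One of its alive jobs has been flipped at least $t$ times.
\item[(B)] A machine of $X$ holds at least $uK$ of its jobs.
\item[(C)] A machine of $Y$ holds at least $vK$ of its jobs.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t+u+v$. If $t=0$, insert any job. Let $t\ge1$ and $s'=s/(3K+2)$. The statement is symmetric in $(X,u)$ and $(Y,v)$, so assume that $|X|=s$ and $|Y|=(K+1)s$. The strategy stops with (A) as soon as one of its jobs, including those of recursive calls, has been flipped $t$ times. Assume that this never happens. Then a job that has been flipped $t-1$ times never changes its holder again, and we call it \emph{fixed}.

\paragraph{Collecting fixed jobs.}
We maintain a rooted forest $F$ on $X\cup Y$. Its edges are fixed jobs, and each is held by its parent endpoint. Initially $F$ has no edges. A machine is \emph{full} if it holds $K$ jobs of $F$. We also maintain a set $Y'\subseteq Y$ of $s'$ \emph{active} machines, which are roots and are not full. The following round is repeated until $X$ or $Y$ contains $s'$ full machines.

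Choose a set $X'\subseteq X$ of $(K+1)s'$ roots that are not full. Run the strategy for $(X',Y')$ with parameters $(t-1,u,v)$. If it ends with (B) or (C), we are done. Otherwise it produces a fixed job $\{x,y\}$ with $x\in X'$ and $y\in Y'$. Delete the other jobs of this call and add $\{x,y\}$ to $F$, as follows.
\begin{itemize}
\item If $y$ holds the job, then $x$ becomes a child of $y$. If $y$ is now full, replace it in $Y'$ by a machine of $Y$ that has never been active.
\item If $x$ holds the job, then delete all jobs held by $y$, so that the children of $y$ become roots. Then $y$ becomes a child of $x$ and is \emph{retired}. Replace it in $Y'$ by a machine of $Y$ that has never been active.
\end{itemize}

We check that the rounds can be carried out. No machine holds more than $K$ jobs of $F$. A machine is a root when it becomes full, and it is never chosen again, so it remains a full root. A machine of $X$ that is not a root is a child of an active or full machine of $Y$. There are at most $2Ks'$ such children, and $X$ has at most $s'$ full machines. So the number of roots of $X$ that are not full is always at least
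\begin{equation}\label{eq:X}
s-(2K+1)s'=(K+1)s' .
\end{equation}
Each retired machine accounts for a separate job held in $X$, so at most $Ks$ machines are retired. At most $Ks+2s'\le|Y|$ machines are therefore ever needed in $Y'$. Also, the number of roots in $Y$ is always at least
\begin{equation}\label{eq:Y}
|Y|-Ks=s\ge(K+1)s' .
\end{equation}
Each machine of $Y$ plays the role of $y$ at most $K$ times, so the number of rounds is finite. A recursive call uses only roots, which lie in different trees of $F$. Hence its jobs together with $F$ form a forest.

\paragraph{Continuing on the full machines.}
Suppose that $Y$ contains $s'$ full machines. If $v=1$, then (C) holds. Otherwise keep $F$, and run the strategy with parameters $(t,u,v-1)$ on $(K+1)s'$ roots of $X$ and these full machines. The roots exist by~\eqref{eq:X}. Outcomes (A) and (B) of this call are outcomes (A) and (B) for us. In outcome (C), a machine holds $(v-1)K$ new jobs and $K$ jobs of $F$, so (C) holds for us.

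If $X$ contains $s'$ full machines, then either $u=1$ and (B) holds, or we argue in the same way with parameters $(t,u-1,v)$. This time we use the full machines of $X$ and $(K+1)s'$ roots of $Y$, which exist by~\eqref{eq:Y}. In both cases the last call uses only roots, so the jobs still form a forest.
\end{proof}

\subsection{Nesting the Game in a Network}\label{sec:nest}
The logarithmic lower bounds for permanent requests~\cite{ANR,AAFPW} repeatedly restrict attention to a loaded part of the system. We do the same, but the algorithm may now move the load away. When it does, the adversary abandons the inner game and resumes the outer one.

\begin{lemma}\label{lem:nest}
Let $(N,Q)$ be $r$-forcing, where $N\ge2$, and let $D\ge1$. There is a directed acyclic network with unit capacities and at most $N^{D+2}$ vertices in which every $r$-algorithm has load at least $DQ$ on some input of width at most $DN$. The alive requests of this input can always be routed on edge-disjoint paths.
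\end{lemma}
\begin{proof}
Take a complete $N$-ary tree of depth $D$ and a directed path with $2N^D$ vertices. Associate the leaves of the tree, from left to right, with the odd-numbered edges of the path. For a tree node $\nu$, let $I(\nu)$ be the shortest subpath that contains the edges of all leaves in the subtree of $\nu$. The subpaths of siblings are vertex-disjoint.

For each internal node $\nu$ and each pair $\{x,y\}$ of its children, add a new source and a new destination. The source has edges to the first vertices of $I(x)$ and $I(y)$. The destination has edges from their last vertices. A request between these terminals is called a \emph{job of $\nu$}. The network is acyclic, and it has $2N^D+N(N^D-1)\le N^{D+2}$ vertices.

A path that serves the job $\{x,y\}$ first enters $I(x)$ or $I(y)$, and it must traverse that subpath completely. We say that the corresponding child holds the job. Thus every flip is a rerouting.

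We prove the following by induction on the height $h$ of $\nu$. There is a finite strategy, using only jobs of nodes in the subtree of $\nu$, that ends with $hQ$ of its requests on one edge of $I(\nu)$. It keeps at most $hN$ requests alive, and these can always be routed disjointly using only $I(\nu)$ and their own terminal edges. For $h=0$ there is nothing to prove.

For $h\ge1$, play the forcing strategy with the children of $\nu$ as machines. After each of its moves, repeat the following as long as some child $x$ holds at least $Q$ jobs of $\nu$:
\begin{quote}
Run the strategy of $x$ to its end. If $x$ then holds at least $Q$ jobs of $\nu$, stop with success. Otherwise, delete all requests introduced by the strategy of $x$.
\end{quote}
Upon success, some edge of $I(x)$ carries $(h-1)Q+Q$ requests. Every unsuccessful repetition includes a rerouting of an alive job of $\nu$, so the loop is finite. If the loop ends without success, regard the resulting holders as the algorithm's answer to the move. These answers flip each job at most $r$ times and never let a machine hold $Q$ jobs. Since $(N,Q)$ is $r$-forcing, this cannot continue forever, and success occurs.

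The jobs of $\nu$ form a forest, so there are fewer than $N$ of them, and at most $hN$ requests are alive. To route them, root every tree of this forest. If the strategy of $x$ is running or its requests are being deleted, choose $x$ as one of the roots. Route each job of $\nu$ along the subpath of its endpoint farther from the root. These subpaths are distinct and differ from $I(x)$, which is left for the requests of the strategy of $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:nest} with $(N,Q)=(2,1)$ and $D=\lfloor L/2\rfloor$ gives
\begin{equation}\label{eq:L}
\rho(n,k,r)\ge\lfloor L/2\rfloor\qquad\text{for every }r .
\end{equation}
This proves the first bound if $k^{1/(r+2)}<5$, and the second bound if $\kappa<40$.

If $k^{1/(r+2)}\ge5$, apply Lemmas~\ref{lem:forcing} and~\ref{lem:nest} with $K=\lfloor(k^{1/(r+2)}-2)/3\rfloor$ and $q=D=1$. The width is at most $k$, there are at most $k^3\le n$ vertices, and the load is at least $K$. The first bound follows.

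If $\kappa\ge40$, let
\[
K=\Big\lfloor\frac{\kappa/4-2}{3}\Big\rfloor\ge\frac{\kappa}{24},\qquad
q=1+\Big\lfloor\frac{r+2}{\log\kappa}\Big\rfloor .
\]
The number of machines in Lemma~\ref{lem:forcing} is then
\[
N=(3K+2)^{r+2}\,(3K+2)^{2(q-1)}\le(\kappa/4)^{r+2}\,\kappa^{2(r+2)/\log\kappa}=\kappa^{r+2}=k/L .
\]
Let $z=L/\log(k/L)$ and $D=\lfloor z\rfloor-2$. Since $k\le n^{1/6}$, we have $z\ge6$, and so $z/2\le D\le L$. Hence $DN\le k$ and $N^{D+2}\le(k/L)^z=n$. By Lemma~\ref{lem:nest},
\[
\rho(n,k,r)\ge DqK\ge\frac{L}{2(r+2)\log\kappa}\cdot\frac{r+2}{\log\kappa}\cdot\frac{\kappa}{24}=\frac{L\,\kappa}{48\log^2\kappa}.\qedhere
\]
\end{proof}

\begin{coro}\label{cor:main}
Let $L\le k\le n^{1/6}$.
\begin{enumerate}
\item For every $r\ge0$, we have $\Omega(k^{1/(r+2)})\le\rho(n,k,r)\le O(k^{1/(r+2)}\log n)$.
\item If $r+2\ge\varepsilon\log(k/L)$ for some $\varepsilon>0$, then $\rho(n,k,r)=O(4^{1/\varepsilon}L)$. Conversely, for every $A$ there is an $\varepsilon>0$ such that $\rho(n,k,r)\le AL$ implies $r+2\ge\varepsilon\log(k/L)$.
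\end{enumerate}
\end{coro}
\begin{proof}
The first part combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the second part, the condition on $r$ says that $\kappa\le2^{1/\varepsilon}$. The upper bound follows from Theorem~\ref{thm:upper}, because $(k/L)^{1/(r+1)}\le\kappa^2$. Conversely, if $\rho\le AL$, then $\kappa/\log^2(2\kappa)=O(A)$ by Theorem~\ref{thm:lower}, so $\kappa$ is bounded in terms of $A$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:lower} also bounds the expected load of a randomized algorithm against an oblivious adversary, provided that the limit of $r$ reroutings holds in every run. Every play of our strategy is finite, and the algorithm has finitely many answers to each event. So the strategy can generate only a finite set $\Sigma$ of inputs. Present a uniformly random member of $\Sigma$, delete all alive requests, and repeat $|\Sigma|$ times. Given the algorithm's random bits and the past, each trial agrees with the adaptive strategy with probability at least $1/|\Sigma|$. Some trial therefore succeeds with probability at least $1/2$.
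\end{rem}

\section{A Sharper Lower Bound in the List Model}\label{sec:list}
\begin{theorem}\label{thm:list}
For $r\ge0$ and $L\le k\le n^{1/6}$,
\[
\rhol(n,k,r)=\Omega\Big(L\cdot\min\big\{(k/\log k)^{1/(r+2)},\ (k/L)^{1/(r+1)}\big\}\Big).
\]
\end{theorem}
This is within a factor of $O((\log k)^{1/(r+2)})$ of Theorem~\ref{thm:upper}. The two bounds agree up to a constant if $r\ge\log\log k$, and also if $k(\log k)^{r+1}\le L^{r+2}$.

\paragraph{Notation.}
We describe a request as a list of \emph{options}, each a set of \emph{resources} of capacity $1$. An instance with $M$ resources is realized in a network with $2M+1$ vertices. Take a directed path with one unit edge per resource, and give each edge a two-edge bypass of capacity $k$. An option corresponds to the path that bypasses exactly the resources outside it.

Resources are grouped into disjoint \emph{blocks}, and for now the supply of blocks is unlimited. A \emph{$(C,t,w)$-attack} is a strategy that keeps at most $w$ of its requests alive, in such a way that they can always be given pairwise disjoint options. Against any algorithm, it reaches one of two goals within finitely many events: some resource carries $C$ of its requests, or one of its alive requests has been rerouted at least $t$ times.

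\subsection{Exhausting One More Rerouting}
\begin{lemma}\label{lem:amplify}
Let $K,\lambda,C\ge1$ be integers with $C\le K\lambda$. From a $(C,t,w)$-attack one obtains a $(C,t+1,w')$-attack with $w'=8K(w+C)$. Each of its requests touches one more block, of size at most $w'2^\lambda$.
\end{lemma}
The choice between a private resource and a shared bottleneck, used below, also appears in the lower bound of Ene et al.~\cite{EMPS} for oblivious routing.
\begin{proof}
Let $H$ be the power of $2$ with $w+C\le H<2(w+C)$. The new block consists of a row of $H2^\lambda$ resources and $2\lambda KH+1$ further resources, called \emph{homes}. Its size is at most $w'2^\lambda$. We maintain a current home and a dyadic interval $R$ of the row, initially the whole row. The $H$ equal subintervals of $R$ are its \emph{hubs}. The new attack stops as soon as it reaches one of its goals, so assume that it has not.

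\paragraph{Rounds.}
In a round we run the given attack on unused blocks, and extend each of its requests: besides one of its original options, the request must use either the current home or one hub of $R$, at the algorithm's choice. The round yields a request that has been rerouted $t$ times and so cannot move again. Keep it, and delete the other requests of the round. If it uses the home, call it \emph{waiting}. If it uses a hub, delete all waiting requests, call it \emph{settled}, and make an unused home current. Fewer than $C$ requests can be waiting, so a request is settled at least once in every $C$ rounds.

The alive requests always have disjoint options. A kept request is alone in the blocks of its round, and the requests of the current round have disjoint original options. In the new block, each settled request can use the home of its round. The at most $w+C\le H$ other requests can use different hubs.

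\paragraph{Phases.}
We keep only settled requests whose hub meets $R$. Such a hub either contains $R$ or lies in one half of $R$. Let $p$ be the number of settled requests of the second kind. Let $a$ be the average number of settled requests on a resource of $R$, and define
\[
\Psi\eqdf a-p/H .
\]
Initially $\Psi=0$. Settling a request adds $1/H$ to $a$ and $1$ to $p$, so it does not change $\Psi$.

In a phase we perform rounds until $p=2KH$. We then replace $R$ by the half that gives the larger value of $\Psi$, and delete the settled requests whose hubs miss this half. The values of $a$ for the two halves have mean $a$, and their values of $p$ have mean at most $p/2$. So each phase raises $\Psi$ by at least $p/(2H)=K$. After $\lambda$ phases we would have $a\ge\Psi\ge K\lambda\ge C$. Hence a goal is reached within $\lambda$ phases. Each phase settles at most $2KH$ requests, so there are enough homes.

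Fewer than $C$ settled requests have a hub that contains $R$. The number of alive requests is therefore at most $2KH+C+H\le4KH\le w'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}
\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $\mu$ be the minimum in the statement. If $\mu<16$, use~\eqref{eq:L}. Otherwise set
\[
K=\lfloor\mu/16\rfloor,\qquad\lambda_0=\lceil\log(2K)\rceil,\qquad Q=K\lambda_0,\qquad D=\Big\lfloor\frac{L}{10\lambda_0}\Big\rfloor,\qquad C=DQ .
\]
Since $K\le\sqrt k\le n^{1/12}$ and $n$ is large, $\lambda_0\le L/10$. Hence $L/20\le D\lambda_0\le L/10$ and $C=\Omega(\mu L)$.

\paragraph{The first rerouting.}
Introducing one request whose only option is empty is a $(Q,0,1)$-attack. Lemma~\ref{lem:amplify} with $\lambda=\lambda_0$ turns it into a $(Q,1,16KQ)$-attack on a single block, of size $M_0\le16KQ2^{\lambda_0}\le2^{5\lambda_0}$. Suppose that this attack ends with no rerouting and with $Q$ requests on a resource $f$. These $Q$ requests have disjoint options that avoid $f$. Indeed, if $f$ is a home, they can use different hubs, and otherwise they can use their own, distinct, homes.

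We play this attack $D$ times in one block whose resources are the words in $\{1,\dots,M_0\}^D$. In the $i$th play, resource $f$ stands for the set of words with prefix $f_1\cdots f_{i-1}f$. Here $f_1,\dots,f_{i-1}$ are the resources that received $Q$ requests in the earlier plays. After each play we keep only those $Q$ requests. They have options that avoid everything used in later plays, so disjoint options always exist. Unless some request is rerouted, the word $f_1\cdots f_D$ ends up carrying $C$ requests. This is a $(C,1,w_1)$-attack with $w_1=16KQ+C$, on one block of size at most $2^{5\lambda_0D}\le\sqrt n$.

\paragraph{Further reroutings.}
Apply Lemma~\ref{lem:amplify} another $r$ times, with $\lambda=D\lambda_0$. Since $w_1\ge C$, each application multiplies the width by at most $16K$. As $\lambda_0\le\log k$, we obtain a $(C,r+1,w)$-attack with
\[
w\le(16K)^r\big(16K^2\log k+KL\big)\le\frac{\mu^{r+2}\log k+\mu^{r+1}L}{16}\le k .
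\]
Against an $r$-algorithm, this attack reaches load $C$.

It remains to count the resources. Every block has size at most $\max\{\sqrt n,\,k2^{L/10}\}=\sqrt n$. Each request touches $r+1$ blocks, and each of the at most $r+1$ attacks in progress reserves one block. All other blocks can be reused, so $(k+1)(r+1)$ blocks suffice. Since $16^{r+1}\le\mu^{r+1}\le k$, this number is at most $2k^2\le2n^{1/3}$. The network therefore has at most $4n^{5/6}+1\le n$ vertices.
\end{proof}

\section{Discussion}
The theorem of Awerbuch et al.~\cite{AAPW}, in the form proved by Even and Medina~\cite{EM}, cannot be improved as a function of $n$ alone. By~\eqref{eq:L}, no finite limit on the reroutings per request permits load $o(\log n)$. By Corollary~\ref{cor:main}, load $O(\log n)$ requires $\Omega(\log n)$ reroutings. The dependence on the number of alive requests, on the other hand, improves from linear to logarithmic, and no further.

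Even and Medina explain rerouting as the repair of violated covering constraints. Lemma~\ref{lem:primal} shows that the repair may be incomplete: when $k$ requests are alive, each can be left with an error of order $1/k$. This is why $k$, rather than $n$, governs the number of reroutings.

Two gaps remain. When all paths are allowed, our bounds differ by a factor of $O(L^{1/(r+2)}\log^2(2\kappa))$. The construction of Section~\ref{sec:list} does not close this gap, because two paths that meet twice can exchange their middle parts. In the list model the gap is $O((\log k)^{1/(r+2)})$. Our lower bounds use directed networks, long inputs, and an optimum that reroutes freely. They limit the reroutings of each request, and make no claim about the average number of reroutings.

\end{document}
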